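\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\begin{document}
\begin{center}
{\Large\bf How Many Patients Must Be Overdosed?\\[2pt] Minimax Overdose Control in Drug-Combination Trials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\emph{\textbf{Abstract}}: We study how many patients a phase I trial must be prepared to overdose in order to find an acceptable dose with probability $1-\delta$, when any design and any sample size are allowed. We assume that toxicity is monotone in a known partial order and that some dose has the target rate $\phi$. A dose is acceptable if its rate is within $\epsilon\le\min(\phi,1-\phi)/2$ of $\phi$. The minimax number of overdosed patients is, up to absolute constants,
\[
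\frac{\phi(1-\phi)}{\epsilon^2}\Big\{\log R+(w-1)\log\frac1\delta\Big\}.
\]
Here $w$ is the largest number of mutually incomparable doses, and $R$ is the smallest number of complete orderings that together represent every toxicity contour. The formula holds for $\delta\le1/4$ on full grids with any number of drugs, and for $\delta\le\min\{1/4,1/(2w)\}$ on every finite partial order. In the latter range it is attained by a long-memory coherent design that never skips a dose. The formula is zero for one drug and positive as soon as two doses are incomparable. For $J$ fixed levels of one drug, $K\to\infty$ levels of another and fixed $\delta<1/J$, we also find the leading constant and the exact trade-off between overdosing and polynomial sample sizes.

\section{Introduction}
A phase I trial searches for a dose whose probability of dose-limiting toxicity (DLT) is close to a target, and its main ethical cost is the number of patients treated above that dose. This cost has shaped the designs in use. Among model-based designs, escalation with overdose control \cite{babb} was proposed as a safer alternative to the continual reassessment method (CRM) \cite{crm}. Among model-assisted designs, overdose control is a principal argument for the Bayesian optimal interval (BOIN) design \cite{boin} and the keyboard design \cite{keyboard}. Drug combinations, whose doses are only partially ordered, are handled by the partial order CRM (POCRM) \cite{pocrm}, contour-based designs \cite{pipe}, and interval designs on full grids \cite{linyin} or selected combinations \cite{selected}.

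Pan, Lin and Yuan \cite{ply} studied the optimality, coherence and convergence of the keyboard design and extended it to two drugs. They evaluated it on random monotone scenarios in which one combination has exactly the target rate. Their designs selected an acceptable combination more often than the POCRM, but overdosed roughly a quarter to two fifths of the patients. The POCRM generally overdosed fewer patients and underdosed more. Their comparison leaves a basic question open. How much overdosing is due to the design, and how much would remain under any design, however cautious or large?

To our knowledge, existing theory does not answer this question. Convergence theorems \cite{oron,linyin,ply} describe the limiting dose. Results on sample complexity charge every patient equally. For completely ordered doses they include the bounds of Karp and Kleinberg \cite{kk}, Garivier et al.\ \cite{garivier} and Cheshire et al.\ \cite{cheshire}, and the sharp constant of Gretta and Price \cite{gp}. For a general partial order without noise, Linial and Saks \cite{ls} showed that the cost of search is governed by the logarithm of the number of lower sets. Asymmetric costs have been studied for noiseless search on a line \cite{leng}.

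In this paper we determine the minimax number of overdosed patients up to absolute constants, assuming monotonicity and a dose at the target rate. The result covers error probabilities $\delta\le1/4$ on every full grid. It covers every finite partial order if also $\delta\le1/(2w)$, where $w$ is the width. The answer depends on the number $R$ of complete orderings needed to represent all lower sets, which can stay bounded while the number of lower sets grows. One drug can be studied with no overdosing at all, with probability $1-\delta$, whereas a grid of two drugs cannot. When one drug is finely graded, we also find exactly how much overdosing a polynomially larger sample can remove, to first order.

The upper bound uses a design that moves through the doses from below and suspends a dose once its own data give enough evidence of excess toxicity. The evidence required is set by counting lower sets. A correlation inequality shows that false alarms at safe doses, however numerous, cannot push the total requirement at toxic doses above a fixed bound. For the lower bound, we show that a run of any design traces out few chains of lower sets. Only overdosed patients can steer these chains toward the true lower set.

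Section \ref{limits} describes the problem and states the main theorems. Section \ref{designs} presents the designs that attain the bounds. Section \ref{numerical} gives a numerical illustration, and Section \ref{conclusion} concludes. Proofs are in the Appendix.

\section{Overdose control and its statistical limits}\label{limits}
\subsection{The dose-finding problem}
Let $\D$ be a partially ordered set of $N$ doses. We call $\D$ a \emph{full grid} if it is a product of chains, one for each drug. Fix a target $\phi\in(0,1)$ and a tolerance $0<\epsilon\le\min(\phi,1-\phi)/2$, and put
\[
a=\phi-\epsilon,\qquad b=\phi+\epsilon,\qquad s=\phi(1-\phi)/\epsilon^2\ge4 .
\]
A \emph{scenario} is a nondecreasing function $p:\D\to[0,1]$ that equals $\phi$ at one or more doses. A dose $x$ is \emph{acceptable} if $p(x)$ lies in the target key $(a,b)$, and is an \emph{overdose} if $p(x)\ge b$. Each dose $x$ has its own sequence of independent Bernoulli$(p(x))$ outcomes, which are revealed as patients are treated there. The sequences are independent across doses.

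A design is any rule, possibly randomized, that uses the data so far either to assign the next patient or to stop. On stopping it may select a dose. It may use any model, skip doses and treat any number of patients. We call it \emph{$(m,\delta)$-safe} if, in every scenario,
\[
\Pr(\text{an acceptable dose is selected and at most $m$ patients are overdosed})\ge1-\delta .
\]
Let $m^*(\D,\delta)$ be the smallest $m$ for which such a design exists.

Write $\dn x=\{y:y\le x\}$ and $\up x=\{y:y\ge x\}$. A \emph{lower set} is a set that contains $\dn x$ whenever it contains $x$. The lower sets correspond to the possible toxicity contours. For $X\subseteq\D$ with the induced order, let $Z(X)$ be the number of lower sets of $X$. This is also the number of antichains of $X$, so it increases with $X$. Two quantities enter our results.
\begin{itemize}
\item The width $w$ is the size of the largest antichain of $\D$.
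\item The \emph{ordering number} $R$ is the smallest number of complete orderings of $\D$, consistent with the partial order, such that every lower set is an initial segment of at least one of them.
\end{itemize}
Thus $R$ is the length of the shortest list of POCRM orderings that can represent every contour. The importance of this list for the consistency of the POCRM is studied in \cite{chenmoz}.

Dilworth's theorem \cite{dilworth} states that a finite partial order can be partitioned into as many chains as its width, and no fewer. We fix such a partition $C_1,\ldots,C_w$ of $\D$. Applied to the lower sets under inclusion, the theorem shows that $R$ is the largest size of a family of lower sets none of which contains another. In particular, $w\le R$, and at most $R$ lower sets have any given size.

Throughout, $\KL(x\|y)$ is the Kullback--Leibler divergence between Bernoulli distributions, and logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line.

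\subsection{Statistical limits}
\textbf{Theorem 1 (Unavoidable overdosing).} Let $0<\delta\le1/4$. Suppose that either (i) $\delta\le1/(2w)$, or (ii) $\D$ is a full grid. Then
\[
C^{-1}s\Big\{\log R+(w-1)\log\frac1\delta\Big\}\le m^*(\D,\delta)\le Cs\Big\{\log R+(w-1)\log\frac1\delta\Big\}.
\]
In particular, for a $J\times K$ grid with $J\le K$, $m^*$ is of order $s(J-1)\log\{K/(J\delta)\}$.

\medskip
The proof is given in Appendix \ref{proof1}. For one drug $w=R=1$, and so $m^*=0$. Two dose sets of width two show the role of $R$. The band $\{(j,k):|j-k|\le1\}$ in a $K\times K$ grid has $R=2$ for $K\ge2$, so its overdosing is bounded however many levels it has. The $2\times K$ grid has $R=\lfloor K/2\rfloor+1$, so its overdosing grows like $s\log K$, although it has fewer doses for large $K$.

For two drugs, assuming that there is no interaction does not help if the link function is unknown. The lower bounds use only scenarios that equal $\phi$ at one maximal dose $(j_0,r_{j_0})$ of a lower set with row lengths $r_1\ge\cdots\ge r_J$. They equal $a$ on the rest of that set and $b$ outside it. Such a scenario has the additive form $p(j,k)=F(f_j+k)$ with $F$ and $f$ nondecreasing. Indeed, take $f_{j_0}=-r_{j_0}$ and $f_j=-r_j-1/2$ for $j\ne j_0$, and let $F$ equal $a$ on $(-\infty,-1/2]$, $\phi$ at $0$, and $b$ on $[1/2,\infty)$.

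The next result gives the leading constant when one drug is finely graded. Let $m^*(\D,\delta;n)$ be the smallest $m$ attainable by a design that never treats more than $n$ patients.

\medskip
\textbf{Theorem 2 (Trade-off with sample size).} Let $\D_K=\mathcal Q\times\{1,\ldots,K\}$, where $\mathcal Q$ is a fixed partially ordered set with $J$ elements. Fix $\phi$, $\epsilon$, $0<\delta<1/J$ and $\gamma\in(0,\infty]$, where $\gamma=\infty$ means an unrestricted sample size. Then
\[
\lim_{K\to\infty}\frac{m^*(\D_K,\delta;K^\gamma)}{\log K}=\frac{J-\min(\gamma,1)}{\KL(b\|a)} .
\]

The proof is given in Appendix \ref{proof2}. Locating the contour requires about $J\log K$ nats of information. Slow escalation can supply the share of one row, and no more. The remainder must come from overdosed patients, at $\KL(b\|a)$ nats each. This rate is the capacity per unit cost, in the sense of Verd\'u \cite{verdu}, of a binary channel with a free input $a$ and a costly input $b$.

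\section{Designs that attain the limits}\label{designs}
\subsection{A local test}
As in model-assisted designs, the decision at a dose compares its own cumulative data with a boundary. Fix $v\in(a,\phi]$ and a maximum number $n_0$ of patients per dose, and let $\ell=\log(4/\delta)$. Suppose that $y$ of the first $n$ patients at $x$ have a DLT. Define the log-likelihood ratios
\[
V_x^{\eta}(n)=y\log\frac b\eta+(n-y)\log\frac{1-b}{1-\eta},\qquad \eta\in\{v,\phi\}.
\]
To \emph{test $x$ at level $\theta\in[0,\infty]$}, repeat the following, retaining any earlier data at $x$.
\begin{itemize}
\item If $n<n_0$, $V_x^v(n)\ge\theta$ and $V_x^\phi(n)\ge\ell$, \emph{suspend} $x$ and end the test.
\item Otherwise, if $n<n_0$, treat one more patient at $x$.
\item If $n=n_0$ and $y/n\le(a+v)/2$, \emph{clear} $x$ and end the test.
\item If $n=n_0$ and $y/n>(a+v)/2$, \emph{select} $x$ and end the trial.
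\end{itemize}
For $v=\phi$, the suspension boundary is the de-escalation boundary of the BOIN design \cite{boin} with a shifted intercept. Lemma A specifies $n_0$. Each algorithm below stops without a selection if it runs out of tests.

\subsection{The frontier design}
List the doses as $x_1,\ldots,x_N$ in nondecreasing order of $|\dn x|$. This list is consistent with the partial order. Put
\begin{gather*}
\D_t=\{x_1,\ldots,x_t\},\qquad E_t=\D_t\setminus\dn x_t,\qquad M=1+\max_t|E_t|,\\
B_t=\{x\in\D_t:|\up x\cap\D_t|\le M\},\qquad G=w\log(M+1).
\end{gather*}
Thus $E_t$ consists of the earlier doses that are incomparable with $x_t$. For $x\in X$, let
\[
q(X,x)=Z(X\setminus\up x)/Z(X),
\]
the probability that a uniformly random lower set of $X$ omits $x$.

\medskip\noindent
\textbf{Algorithm 1}: The frontier design. At stage $t=1,\ldots,N$, go through $i=1,\ldots,t$ as follows.
\begin{itemize}
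\item[Step 1.] If $x_i$ is cleared, or some dose strictly below it is not cleared, pass to the next $i$.
\item[Step 2.] Otherwise, if $x_i\notin B_t$, test it at level $\infty$.
\item[Step 3.] Otherwise, let $W$ be the set of doses in $B_t\setminus\D_{i-1}$ that lie above no uncleared dose of $\D_{i-1}$. Test $x_i$ at level $\log\{G/q(W,x_i)\}+\ell$.
\end{itemize}
A suspended dose may therefore be reopened at a later stage. Step 2 is what keeps the cost independent of $N$. Until the design passes the target dose, a dose with many listed doses above it cannot be an overdose, so an alarm there can be overruled.

\medskip
\textbf{Theorem 3 (Safety and coherence).} For every $\D$ and $0<\delta\le1/4$, Algorithm 1 with $v=\phi$ and $n_0$ chosen as in Lemma A is $(m,\delta)$-safe for some
\[
m\le Cs\{\log R+(w-1)\log(w/\delta)\}.
\]
It treats a dose only after all lower doses have been cleared. It never moves from the current dose to a lower one, and it moves to a higher one only if the observed DLT rate at the current dose is below $\phi$. Hence it is long-memory coherent \cite{boin,ply} with respect to the partial order.

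\medskip
The proof is given in Appendix \ref{proof3}. The design does move between incomparable doses. Its sample size is at most $Nn_0$, where $n_0$ can be taken of order $m+\epsilon^{-2}\log(N/\delta)$.

\subsection{Two chain-by-chain designs}
Algorithm 2 removes the term $w\log w$ on full grids, and Algorithm 3 attains the limit in Theorem 2. We do not claim that these two designs are coherent or avoid skipping.

\medskip\noindent
\textbf{Algorithm 2}: Weighted scanning. Let $\nu_1$ be the uniform distribution on the lower sets of $\D$. For $c=1,\ldots,w$, do the following.
\begin{itemize}
\item[Step 1.] For $x\in C_c$, let $\pi_c(x)$ be the $\nu_c$-probability that $x$ is the lowest dose of $C_c$ outside the lower set.
\item[Step 2.] Test the doses $x\in C_c$ in increasing order, at levels $\log\{1/\pi_c(x)\}+\ell$, until one is suspended or the chain is exhausted.
\item[Step 3.] Let $\nu_c'$ be $\nu_c$ conditioned on the lower set meeting $C_c$ exactly in the doses just cleared. Set $\nu_{c+1}=(\nu_c+\nu_c')/2$.
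\end{itemize}
All these probabilities are positive, because $\nu_c$ has full support and each initial segment of $C_c$ is the intersection of $C_c$ with a lower set.

\medskip\noindent
\textbf{Algorithm 3}: Coarse-to-fine scanning of $\D_K$. Fix integers $1\le L_0<L$. Put $h=\lceil(K+1)^{1/L}\rceil$ and $\theta=\log(JLh)+\ell$. Treat the $J$ rows in turn, starting each at position $e=0$.
\begin{itemize}
\item[Step 1.] For each step size $d=h^{L-1},\ldots,h,1$, test position $e+d$ at level $\theta$. If it is cleared, replace $e$ by $e+d$ and repeat. Go to the next step size after a suspension, after $h$ tests, or when $e+d>K$.
\item[Step 2.] In the last row only, leave Step 1 after step size $h^{L_0}$. Then test positions $e+1,\ldots,\min(e+h^{L_0},K)$ in order, at level $\infty$.
\end{itemize}

\section{Numerical illustration}\label{numerical}
Table \ref{tab} considers the three grids simulated in \cite{ply}. For a two-drug grid, $R$ equals the largest number of lower sets of one size, by a theorem of Stanley \cite{stanley}. The last column evaluates the explicit bound of Lemma D. These are worst-case figures, arising from scenarios whose other doses lie at the edges of the key. They are not averages over random scenarios.

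\begin{table}[ht]
\centering
\caption{Unavoidable overdosing for $\phi=0.3$, $\epsilon=0.05$ and $\delta=0.2$.}\label{tab}
\begin{tabular}{lcccc}
\hline\hline
Doses & $w$ & $Z(\D)$ & $R$ & $m^*$\\\hline
One drug, $K$ levels & 1 & $K+1$ & 1 & $0$\\
$2\times4$ & 2 & 15 & 3 & $\ge39$\\
$3\times5$ & 3 & 56 & 6 & $\ge133$\\
$4\times4$ & 4 & 70 & 8 & $\ge243$\\\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{conclusion}
When a dose with the target rate exists, overdose control is a different problem for one drug and for several. With one drug, sufficiently slow escalation avoids overdosing with high probability. With incomparable doses, some overdosing remains under every design. In the ranges of Theorem 1, its order is determined by $w$ and $R$, which investigators fix when they choose the combinations to study.

The designs here establish what is attainable. They use far more patients than a usual phase I trial, and we have not calibrated them for practice. We have not treated curves with no dose at the target rate. For partial orders other than full grids and $1/(2w)<\delta\le1/4$, Theorem 3 and Lemma D still apply, but we have not shown that the formula of Theorem 1 holds.

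\appendix
\section*{Appendix}
\section{Lemma A: From test levels to overdosed patients}
For $\alpha\in(0,1)$, define
\[
\psi_\eta(\alpha)=-\log\{b^{1-\alpha}\eta^\alpha+(1-b)^{1-\alpha}(1-\eta)^\alpha\},\qquad
\psi=\min\{\psi_v(\alpha),\psi_\phi(1/2)\}.
\]
Using $-\log x\ge1-x$ for the first statement and differentiation for the second,
\begin{equation}\label{psi}
\psi_\phi(1/2)\ge\frac{\epsilon^2}{8b}+\frac{\epsilon^2}{8(1-\phi)}\ge\frac1{12s},
\qquad \lim_{\alpha\to0}\frac\psi\alpha=\KL(b\|v).
\end{equation}

The following notation is used in all upper bounds. Given a scenario, let $I=\{x:p(x)<v\}$. Choose a minimal element $z$ of $\D\setminus I$ lying at or below a dose with rate $\phi$. Then $v\le p(z)\le\phi$. Ville's inequality states that a nonnegative supermartingale starting at one ever reaches $e^\theta$ with probability at most $e^{-\theta}$. It gives
\begin{equation}\label{ville}
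\Pr\{V_x^\eta(n)\ge\theta\text{ for some }n\}\le e^{-\theta}\qquad\text{if }p(x)\le\eta .
\end{equation}
Let $\mathcal G$ be the event that $V_z^\phi(n)<\ell$ for all $n$ and that, at every dose, the mean of the first $n_0$ outcomes differs from the true rate by less than $(v-a)/2$. On $\mathcal G$, only doses in $I$ can be cleared, any selected dose has rate above $a$, and any test of $z$ ends with its selection.

\medskip
\textbf{Lemma A.} Let $r\ge0$ be an integer and $\Theta\ge0$. Put
\[
m=r+\frac{\alpha\Theta+5r\ell}{\psi},\qquad\text{and take}\qquad
n_0>\max\Big\{m,\ \frac{2\log(8N/\delta)}{(v-a)^2}\Big\}.
\]
Consider a design made of local tests. Suppose that in each scenario there are a nonrandom set of at most $r$ overdoses and an event $\mathcal H$ of probability at least $1-\delta/4$ such that, on $\mathcal G\cap\mathcal H$:
\begin{itemize}
\item[(a)] the design selects a dose;
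\item[(b)] it tests no overdose outside that set, and the largest levels $\theta_u$ used at the tested overdoses $u$ sum to at most $\Theta$.
\end{itemize}
Then the design is $(m,\delta)$-safe.

\begin{proof}
Hoeffding's inequality and \eqref{ville} give $\Pr(\mathcal G)\ge1-\delta/2$. At an overdose $u$, both $\exp\{n\psi-\alpha V_u^v(n)\}$ and $\exp\{n\psi-V_u^\phi(n)/2\}$ are supermartingales. Let $\xi_u\ge0$ be the supremum of the two exponents over all $n$. Then $\Pr(\xi_u>x)\le2e^{-x}$, and so $\mathrm E e^{\xi_u/2}\le3$. The $\xi_u$ are independent. Hence their sum over the given set is at most $2r\log3+2\ell$, except with probability $e^{-\ell}=\delta/4$.

If patient $n+1$ is treated at $u$, then $V_u^v(n)<\theta_u$ or $V_u^\phi(n)<\ell$. Either way, $n\psi\le\xi_u+\alpha\theta_u+\ell/2$. Therefore $u$ receives at most $1+(\xi_u+\alpha\theta_u+\ell/2)/\psi$ patients. For $r\ge1$, summing and using $\ell>\log3$ bounds the number of overdosed patients by $m$, with probability at least $1-\delta$. For $r=0$ this number is zero on $\mathcal G\cap\mathcal H$. The selected dose has $n_0>m$ patients, so it is not an overdose. Its rate exceeds $a$, so it is acceptable.
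\end{proof}

\section{Proof of Theorem 3 - Safety and coherence}\label{proof3}
\textbf{Lemma B.} For the list in Algorithm 1, $M\le R^2$ and $Z(E_t)\le R^3$ for all $t$.

\begin{proof}
Suppose that $E_t$ contains a chain of $k$ doses with top $y$. Let $A=\dn x_t\setminus\dn y$ and $A'=\dn y\setminus\dn x_t$. The chain lies in $A'$, and $|\dn x_t|\ge|\dn y|$. Hence $|A|\ge|A'|\ge k$. For $j=0,\ldots,k$, add to $\dn x_t\cap\dn y$ the first $j$ listed doses of $A$ and the first $k-j$ listed doses of $A'$. This gives $k+1$ distinct lower sets of equal size, so $k\le R-1$. Applying this to each $C_c\cap E_t$ gives $|E_t|\le w(R-1)$. Thus $M\le wR\le R^2$.

A lower set of $E_t$ is recovered from its downward closure in $\D$ by intersecting with $E_t$. Distinct lower sets of $E_t$ of equal size therefore have incomparable closures, and there are at most $R$ of them. Hence $Z(E_t)\le(|E_t|+1)R\le R^3$.
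\end{proof}

\textbf{Lemma C.} Let $u\in X'\subseteq X$. If $X'$ is a lower set of $X$, then $q(X',u)\ge q(X,u)$. If $X\setminus X'$ is a lower set of $X$, then $q(X',u)\le q(X,u)$.

\begin{proof}
Let $A$ be a uniformly random lower set of $X$. The FKG inequality \cite{fkg} implies that, under the uniform distribution on a finite distributive lattice, two decreasing events are nonnegatively correlated. Consequently, a decreasing and an increasing event are nonpositively correlated. The event $\{u\notin A\}$ is decreasing. In the first case, $q(X',u)$ is its probability given the decreasing event $\{A\subseteq X'\}$. In the second, it is its probability given the increasing event $\{A\supseteq X\setminus X'\}$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
We verify the conditions of Lemma A. Let $z=x_T$.

\emph{A dose is selected by the end of stage $T$.} For $i\le T+1$, let $W_i$ be the set of doses in $B_T\setminus\D_{i-1}$ that lie above no dose of $\D_{i-1}\setminus I$. These sets are nonrandom and decreasing, with $W_1=B_T$. If $x_i\in I\cap B_T$, then $x_i$ is a minimal element of $W_i$ and $W_{i+1}=W_i\setminus\{x_i\}$. The lower sets of $W_i$ that contain $x_i$ then correspond to the lower sets of $W_{i+1}$, so
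\[
q(W_i,x_i)=1-\frac{Z(W_{i+1})}{Z(W_i)}\le\log\frac{Z(W_i)}{Z(W_{i+1})}.
\]
Each chain contains at most $M$ doses of $B_T$. Summing therefore gives
\[
\sum_{x_i\in I\cap B_T}q(W_i,x_i)\le\log Z(B_T)\le w\log(M+1)=G .
\]
Let $\mathcal H$ be the event that, for every $x_i\in I\cap B_T$, the process $V_{x_i}^v$ stays below $\log\{G/q(W_i,x_i)\}+\ell$. By \eqref{ville}, $\Pr(\mathcal H)\ge1-\delta/4$.

Suppose that, on $\mathcal G\cap\mathcal H$, stage $T$ ends without a selection. Then $z$ was not tested, so some dose strictly below $z$ is uncleared. That dose belongs to $I$. Let $x_i$ be the first listed dose of $I$ that is uncleared at the end of the stage. When the stage reached $x_i$, the cleared doses of $\D_{i-1}$ were exactly $I\cap\D_{i-1}$. Thus $x_i$ was tested, and it must have been suspended. Its level was therefore finite, which means that $x_i\in B_T$ and that Step 3 used $W=W_i$. This contradicts $\mathcal H$.

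\emph{The levels at overdoses have a small sum.} Let $U=\D_T\setminus I$. No other dose of $U$ is below $z$, by minimality, or above $z$, by the order of the list. Hence $U\setminus\{z\}\subseteq E_T$. This gives $|U|\le M$ and $Z(U)\le2Z(E_T)$. For $t\le T$ and $x\in\D_t\setminus I$, we have $\up x\cap\D_t\subseteq U$. Therefore
\begin{equation}\label{bag}
\D_t\setminus I\subseteq B_t\qquad(t\le T).
\end{equation}
Let $u_1,\ldots,u_r,z$ be the minimal elements of $U$ in list order, so that $r\le w-1$. Define
\[
U_k=U\setminus(\up u_1\cup\cdots\cup\up u_{k-1}).
\]
Then $U_1=U$ and $U_{r+1}=\{z\}$. Also, $U_k$ contains no dose listed before $u_k$, because each such dose of $U$ lies at or above an earlier minimal element.

On $\mathcal G\cap\mathcal H$, all doses strictly below a tested dose are cleared and hence lie in $I$. So every tested overdose is one of the $u_k$. Consider a test of $u_k=x_i$ at a stage $t\le T$. By \eqref{bag}, it is made in Step 3, with some set $W$.

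We claim that $W\setminus I$ is a lower set of $U_k$. It is contained in $U_k$, because $u_1,\ldots,u_{k-1}$ are uncleared doses of $\D_{i-1}$. Now let $y\in W\setminus I$ and $y'\in U_k$ with $y'\le y$. Then $y'\in\D_t\setminus I\subseteq B_t$ and $y'\notin\D_{i-1}$. Moreover, $y'$ lies above no uncleared dose of $\D_{i-1}$, since $y$ does not. Thus $y'\in W\setminus I$, as claimed.

Since $W\cap I$ is a lower set of $W$, the two parts of Lemma C give
\[
q(W,u_k)\ge q(W\setminus I,u_k)\ge q(U_k,u_k)=\frac{Z(U_{k+1})}{Z(U_k)} .
\]
The right side depends neither on the stage nor on which doses of $I$ have been suspended. The largest levels used at the overdoses therefore sum to at most
\[
\log\frac{Z(U)}{Z(\{z\})}+r(\log G+\ell)\le 3\log R+(w-1)(\log G+\ell)=:\Theta ,
\]
by Lemma B.

\emph{Conclusion.} Lemma B also gives
\[
\log G\le\log w+\log(1+2\log R)\le2\log w+(2\log R)/w .
\]
Hence $\Theta\le5\log R+(w-1)(2\log w+\ell)$. Apply Lemma A with $w-1$ in place of $r$, $v=\phi$ and $\alpha=1/2$. The bound on $m$ follows from \eqref{psi}.

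Finally, a dose is treated only when all lower doses are cleared, and a cleared dose is never treated again. So the design never moves to a lower dose. It can move to a higher dose only if the current one is cleared, in which case the observed rate there is at most $(a+v)/2<\phi$.
\end{proof}

\section{Lemmas D and E: Bounds for arbitrary designs}
In this section we fix an $(m,\delta)$-safe design with $m$ an integer, and $I$ denotes an arbitrary lower set. Bounding by the $\chi^2$ divergence shows that $\KL(a\|\phi)$ and $\KL(b\|\phi)$ are at most $1/s$.

\medskip
\textbf{Lemma D.} If $w\ge2$ and $\delta\le1/4$, then
\[
m\ge\frac{w\,\KL(1/w\,\|\,1-\delta)}{2\,\KL(b\|\phi)}\ge C^{-1}sw\log\frac1\delta .
\]

\begin{proof}
Let $A$ be an antichain of size $w$. Under $\Pr_0$, give rate $b$ to the doses at or above an element of $A$, and rate $a$ to the others. For $x\in A$, let $\Pr_x$ be obtained by changing the rate at $x$ to $\phi$. This is a scenario in which $x$ is the only acceptable dose.

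Observe the trial until it stops or makes its $(2m+1)$st assignment in $A$, without observing the outcome of that assignment. Let $F_x$ be the event that at most $m$ of the observed assignments are to $A\setminus\{x\}$, and that the observation ends either with the selection of $x$ or with the $(2m+1)$st assignment in $A$. Safety gives $\Pr_x(F_x)\ge1-\delta$. The events $F_x$ are disjoint, since in the second case $x$ has received a strict majority of the assignments in $A$.

Let $n_x$ be the number of outcomes observed at $x$. Put $f(t)=\KL(t\|1-\delta)$ for $t\le1-\delta$ and $f(t)=0$ otherwise. The chain rule and data processing for relative entropy give
\[
\mathrm E_0(n_x)\,\KL(b\|\phi)\ge f\big(\Pr\nolimits_0(F_x)\big).
\]
Now sum over $x$. We have $\sum_xn_x\le2m$ and $\sum_x\Pr_0(F_x)\le1$, and $f$ is convex and nonincreasing. This proves the first inequality. The second follows from $f(1/w)\ge f(1/2)=-\frac12\log\{4\delta(1-\delta)\}$.
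\end{proof}

Let $\Pr_I$ be the law of the trial when the rate is $a$ on $I$ and $b$ outside $I$. In particular, all rates equal $a$ under $\Pr_\D$. These are not scenarios, but the design can still be run under them.

Fix $\kappa\in(0,1]$ and put $k=\lceil\kappa s\rceil$. A dose is \emph{flagged} once it has been assigned $k$ times or has been selected. The \emph{$I$-truncated run} is the part of a run before its $(m+1)$st assignment outside $I$, or the whole run if there is no such assignment. Let $\widehat I\subseteq I$ be the downward closure of the doses of $I$ flagged in the $I$-truncated run. Put
\[
\beta=\delta+\sqrt\kappa,\qquad g=\lfloor m/k\rfloor+1,\qquad\Lambda=\binom{g+w}{w},
\]
and, for $\rho>0$,
\[
D_\rho=\rho^{-1}\log\{b^{1+\rho}a^{-\rho}+(1-b)^{1+\rho}(1-a)^{-\rho}\}.
\]

\textbf{Lemma E.}
\begin{itemize}
\item[(a)] For each $x\in I$, $\Pr_I(x\notin\widehat I)\le\beta$. Hence $\Pr_I(\widehat I=I)\ge1-w\beta$.
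\item[(b)] For every run, the sets $\widehat I$, as $I$ varies, are covered by $\Lambda$ chains of lower sets. Each chain has at most $N+1$ members, and at most $n+2$ if the run treats $n$ patients.
\item[(c)] If $F$ is an event determined by the $I$-truncated run and $\Pr_I(F)>0$, then
\[
mD_\rho\ge\log\frac1{\Pr_\D(F)}-\Big(1+\frac1\rho\Big)\log\frac1{\Pr_I(F)} .
\]
\end{itemize}

\begin{proof}
(a) Since $\widehat I$ is a lower set, it suffices to treat the maximal elements $x$ of $I$, of which there are at most $w$. Changing the rate at $x$ to $\phi$ gives a scenario in which $x$ is the only acceptable dose and the overdoses are the doses outside $I$. In that scenario, $x$ is flagged in the $I$-truncated run with probability at least $1-\delta$. This event depends on the outcomes at $x$ only through the first $k-1$ of them. By Pinsker's inequality, changing the rate back to $a$ changes its probability by at most $\{(k-1)/(2s)\}^{1/2}\le\sqrt\kappa$.

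(b) The sets $S$ of doses flagged at successive moments of a run are nested. Fix nonnegative integers $j_1,\ldots,j_w$ with sum at most $g$; there are $\Lambda$ choices. For each $c$, delete the highest $j_c$ doses of $S\cap C_c$, or all of them if there are fewer. Then take the downward closure of what remains. The result increases with $S$, so it runs through a chain of lower sets. The bounds on the length of this chain hold because at most $N$ doses, and at most $n+1$ doses, are ever flagged.

Given $I$, let $S$ be the set flagged in the $I$-truncated run, and let $j_c=|(S\cap C_c)\setminus I|$. At most $\lfloor m/k\rfloor$ doses outside $I$ have been assigned $k$ times, and at most one has been selected. So $\sum_cj_c\le g$. The deletion removes exactly $S\setminus I$, and the construction returns $\widehat I$.

(c) Generate the outcomes of the successive patients treated outside $I$ from a single independent sequence. It is Bernoulli$(b)$ under $\Pr_I$ and Bernoulli$(a)$ under $\Pr_\D$. The event $F$ depends only on its first $m$ terms and on randomness that has the same law under both measures. H\"older's inequality gives $\Pr_I(F)^{1+\rho}\le e^{m\rho D_\rho}\Pr_\D(F)^\rho$.
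\end{proof}

We record a convenient consequence. We have $D_1\le4\epsilon^2/\{a(1-a)\}\le8/s$. Also $\Lambda\le(1+\kappa)^g(1+1/\kappa)^w$, so $\log\Lambda\le m/s+1+w\log(1+1/\kappa)$. Therefore, if an event $F$ as in (c) has $\Pr_I(F)\ge1/4$ and $\Pr_\D(F)\le\Lambda e^{-\lambda}$, then
\begin{equation}\label{master}
9m/s\ge\lambda-w\log(1+1/\kappa)-4 .
\end{equation}

\section{Proof of Theorem 1 - Unavoidable overdosing}\label{proof1}
\begin{proof}
If $w=1$, then $R=1$ and Theorem 3 gives $m^*=0$. Assume $w\ge2$.

\emph{Case (i).} The upper bound follows from Theorem 3, because $\log w\le\log(1/\delta)$.

For the lower bound, consider any $(m,\delta)$-safe design and take $\kappa=1/(16w^2)$. Then $w\beta\le3/4$, so $\Pr_I(\widehat I=I)\ge1/4$ for every $I$. Choose $R$ pairwise incomparable lower sets. A chain contains at most one of them. By Lemma E(b), on every run at most $\Lambda$ of them satisfy $\widehat I=I$. Hence one of them has $\Pr_\D(\widehat I=I)\le\Lambda/R$, and \eqref{master} gives
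\[
9m/s\ge\log R-Cw\log w .
\]
By Lemma D, $w\log w\le w\log(1/\delta)\le Cm/s$. Thus $\log R+w\log(1/\delta)\le Cm/s$.

\emph{Case (ii): counting.} Put $H=\log Z(\D)$. Suppose that $d\ge2$ drugs have more than one level, and let $K$ be the largest number of levels. The $d$ doses immediately above the lowest dose form an antichain, so $d\le w$. Every chain has at most $dK$ doses, so $N\le w^2K$. The grid contains a $2\times K$ grid, so $e^H\ge\binom{K+2}2\ge K^2/2$. It follows that
\begin{equation}\label{grid}
\log(N+1)\le H/2+2w .
\end{equation}
Since $R\le e^H\le(N+1)R$, we obtain $\log R\le H\le2\log R+4w$. It therefore suffices to show that $m^*$ is of order $s\{H+w\log(1/\delta)\}$. The formula for two drugs then follows from $w=J$ and $e^H=\binom{J+K}J$.

\emph{Case (ii): upper bound.} Use Algorithm 2 with $v=\phi$, and let $I$, $z$ and $\mathcal G$ be as in Lemma A. Let $\mathcal H$ be the event that no dose of $I$ is suspended in the chain containing $z$. The levels in that chain are fixed before any of its outcomes is seen, and $\sum_x\pi_c(x)\le1$. By \eqref{ville}, $\Pr(\mathcal H)\ge1-\delta/4$. On $\mathcal G\cap\mathcal H$, the design selects $z$ unless it has already selected another dose.

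On $\mathcal G$, the only overdose that can be tested in $C_c$ is the lowest dose $u_c$ of $C_c\setminus I$. We always have $\nu_{c+1}(I)\ge\nu_c(I)/2$. If $u_c$ is tested and the trial continues, then the cleared doses of $C_c$ are exactly $I\cap C_c$. In that case $\nu_{c+1}(I)\ge\nu_c(I)/\{2\pi_c(u_c)\}$. Let $c'$ be the last chain in which an overdose is tested, if there is one. Then
\[
\pi_{c'}(u_{c'})\ge\nu_{c'}(I)\ge e^{-H}2^{-w}\prod_c\pi_c(u_c)^{-1},
\]
where the product is over the earlier chains in which an overdose is tested. The levels at overdoses thus sum to at most $\Theta=H+w(\log2+\ell)$. Lemma A with $r=w$ and $\alpha=1/2$ gives the upper bound.

\emph{Case (ii): lower bound.} Take $\kappa=1/400$, so that $\beta\le0.3$. Let $A$ be a uniformly random lower set. For each lower set $I$, define
\[
h_c(I)=-\log\Pr\big(A\cap C_c=I\cap C_c\ \big|\ A\cap C_j=I\cap C_j\text{ for all }j<c\big).
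\]
Then $\sum_ch_c(I)=H$. Call chain $c$ \emph{missed} if $\widehat I\cap C_c\ne I\cap C_c$. A chain that does not meet $I$ is never missed. For any other chain, Lemma E(a) applied to the top of $I\cap C_c$ shows that it is missed with $\Pr_I$-probability at most $0.3$. Let $F_I$ be the event that the sum of $h_c(I)$ over the missed chains is at most $0.4H$. Markov's inequality gives $\Pr_I(F_I)\ge1/4$.

Fix a run, and count the sets $I$ for which $F_I$ occurs. There are at most $\Lambda(N+1)$ possible values of $\widehat I$, and $2^w$ possible sets $\mathcal M$ of missed chains. Fix one of each. Go through the chains in order, drawing the intersection with $C_c$ from the conditional law above if $c\in\mathcal M$, and copying it from $\widehat I$ otherwise. Abandon the attempt if the partial result extends to no lower set. This procedure produces each corresponding $I$ with probability
\[
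\exp\Big\{-\sum_{c\in\mathcal M}h_c(I)\Big\}\ge e^{-0.4H},
\]
so there are at most $e^{0.4H}$ of them. Averaging over the $e^H$ lower sets, some $I$ has
\[
\Pr\nolimits_\D(F_I)\le\Lambda(N+1)2^we^{-0.6H}.
\]
Now \eqref{master} and \eqref{grid} give $9m/s\ge0.1H-Cw$. Together with Lemma D, this yields $H+w\log(1/\delta)\le Cm/s$.
\end{proof}

\section{Proof of Theorem 2 - Trade-off with sample size}\label{proof2}
\begin{proof}
Here $O(\cdot)$ may depend on every parameter except $K$.

\emph{Upper bound.} Use Algorithm 3 with $L_0/L<\min(\gamma,1)$, and let $I$, $z$ and $\mathcal G$ be as in Lemma A. Consider the nonrandom sequence of Step 1 tests obtained if every tested dose of $I$ is cleared and every other tested dose is suspended. In a given row, let $i^*$ be the first position outside $I$, with $i^*=K+1$ if there is none. Initially $0<i^*\le h^L$. By induction, along this sequence $e<i^*\le e+d$ after step size $d$. The sequence has at most $JLh$ tests, of which at most $JL-L_0$ are outside $I$.

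Let $\mathcal H$ be the event that $V_x^v$ stays below $\theta$ at every dose $x\in I$ in the sequence. By \eqref{ville}, $\Pr(\mathcal H)\ge1-\delta/4$. On $\mathcal G\cap\mathcal H$, the Step 1 tests follow the sequence until a dose is selected. The dose $z$ is at position $i^*$ of its row. If that row is not the last, then $z$ is tested by step size one, unless the trial has already ended, and Step 2 is never reached. If it is the last row, then Step 2, if reached, makes a selection at or before $z$ and tests no overdose.

Lemma A therefore applies with $r=JL$ and
\[
\Theta=(JL-L_0)\theta=(J-L_0/L)\log K+O(1).
\]
It gives $m=(\alpha/\psi)(J-L_0/L)\log K+O(1)$ and allows $n_0=O(\log K)$. On every run the sample size is at most $(JLh+h^{L_0})n_0$, which is below $K^\gamma$ for large $K$. Let $K\to\infty$, and then let $\alpha\to0$, $v\to a$ and $L_0/L\to\min(\gamma,1)$. The upper bound follows from \eqref{psi}.

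\emph{Lower bound.} Take a design with $m=m^*(\D_K,\delta;K^\gamma)$. By the upper bound, $m=O(\log K)$. Since $w\le J$ and $\delta<1/J$, we can fix $\kappa$ with $J\beta<1$. Then $\log\Lambda=O(\log\log K)$, and $\Pr_I(\widehat I=I)\ge1-J\beta>0$ for every lower set $I$.

Row lengths that are nonincreasing along a complete ordering of $\mathcal Q$ define a lower set, so $Z(\D_K)\ge\binom{K+J}J$. By Lemma E(b), some $I$ has
\[
\Pr\nolimits_{\D_K}(\widehat I=I)\le\frac{\Lambda\min(JK+1,\,K^\gamma+2)}{\binom{K+J}J}.
\]
Lemma E(c) now gives, for each fixed $\rho>0$,
\[
mD_\rho\ge\{J-\min(\gamma,1)\}\log K-O(\log\log K).
\]
Since $D_\rho\to\KL(b\|a)$ as $\rho\to0$, the proof is complete.
\end{proof}

\end{document}
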